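\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\bSigma{\mathbf{\Sigma}}
\def\bX{\mathbf{X}}
\def\bB{\mathbf{B}}
\def\blb{\mathbf{b}}
\def\blf{\mathbf{f}}
\def\blu{\mathbf{u}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}

\begin{document}
\title{Consistency of pivotal variable detection:\\ a short proof based on row norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Common factors make some rows of a covariance matrix dense. Zhao, Zhao and Zhu (2014)
showed that a ridge ratio criterion finds exactly these rows, even when the dimension is
ultra-high. In this paper their theorem is proved from first principles in about one page.
The step that shortens the proof is to work with the square roots of the row statistics.
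These are Euclidean norms, so the triangle inequality replaces the concentration theorem on
which the original argument rests. The same proof allows weaker signals and higher
dimensions. Under the original conditions it covers every ridge sequence for which the
theorem is true. The application to the factor model follows at once.
\end{abstract}

\noindent{\bf Keywords:} Covariance matrix, factor model, pivotal variable detection,
ridge ratio, ultra-high dimension.

\section{Introduction}

Let $\bX_1,\dots,\bX_n\in R^p$ be i.i.d.\ observations from the factor model
\begin{equation}\label{model}
\bX_k=\bB\blf_k+\blu_k,
\end{equation}
with a $p\times K$ loading matrix $\bB$, a fixed $K$, $\cov(\blf_k)=I_K$ and
$\cov(\blf_k,\blu_k)=0$. Their covariance matrix is $\bSigma=\bB\bB^\top+\bSigma_u$, where
$\bSigma_u=\cov(\blu_k)$. A variable that loads on the factors typically has a dense row in
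$\bSigma$, however sparse $\bSigma_u$ is. This rules out the row sparsity needed by
thresholding estimates such as that of Bickel and Levina (2008).

Zhao, Zhao and Zhu (2014), abbreviated below as ZZZ, called the variables with dense rows
\emph{pivotal}; see Zhao, Zhao and Zhu (2018) for the journal version. They ranked the rows of
the sample covariance matrix by their mean squared entries, and cut the list where a ridge
ratio of neighbouring values is smallest. Ratios of eigenvalues had been used to count
factors by Lam and Yao (2012) and Ahn and Horenstein (2013), and with a ridge by Xia, Xu and
Zhu (2015). Brownlees and Mesters (2021) used a related ranking for the columns of the inverse
covariance matrix. The main theorem of ZZZ, their Theorem~3, says that for a general
covariance matrix the number and the set of pivotal variables are recovered with probability
tending to one. Their two-stage estimates of $\bSigma$ are built on this theorem: the method
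of Luo (2011) or of Fan, Liao and Mincheva (2013) is applied to the selected variables. We do
not revisit that second stage.

We give a short and complete proof of the detection theorem. It has two steps. First, the norm
of a row cannot move by more than the norm of its error, and the error is controlled by one
application of Markov's inequality, as in Cai, Liu and Luo (2011). Second, the row statistics
plus the ridge then lie in two intervals, and on the logarithmic scale the gap between the
intervals is longer than either of them. The smallest ratio must therefore be the one across
the gap.

The results for a general covariance matrix are stated in Section~2, and
model~(\ref{model}) is treated in Section~3. Section~4 compares the argument with the existing
one. All proofs are in the Appendix.

We end with notation. Limits are taken as $n\to\infty$, with $p=p_n\to\infty$ and $p\ge3$.
The distribution of $\bX_k$ and all sequences may change with $n$, while constants do not.
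We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $x_n\asymp y_n$ when
$x_n=O(y_n)$ and $y_n=O(x_n)$. Put
$$a_n=\sqrt{(\log p)/n},\qquad q_n=\sqrt{(\log p)^5/n}.$$

\section{Pivotal variable detection for a general covariance matrix}

\subsection{Estimation of the row norms}

In this section $\bX_k=(X_{k1},\dots,X_{kp})^\top$, $1\le k\le n$, are i.i.d.\ with covariance
matrix $\bSigma=(\sigma_{ij})$. Neither a factor structure nor a zero mean is assumed. With
$\bar X_i=n^{-1}\sum_kX_{ki}$, define
$$\hat\sigma_{ij}=\frac1n\sum_{k=1}^n(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),\qquad
r_i=\frac1p\sum_{j=1}^p\sigma_{ij}^2,\qquad
\hat r_i=\frac1p\sum_{j=1}^p\hat\sigma_{ij}^2 .$$
The pivotal variables form a set $J$ of size $s=s_0(p)$. We take $1\le s<p$, which is implicit
in ZZZ because the estimate of $s$ has no other possible values. The conditions of ZZZ are as
follows.
\begin{description}
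\item[(A1)] There are a constant $\kappa$ and sequences $c_p>0$ and $\delta_p\ge0$ with
\begin{equation}\label{levels}
c_p/\kappa\le r_i\le\kappa c_p\quad(i\in J),\qquad \max_{i\notin J}r_i=O(\delta_p),
\end{equation}
and these sequences satisfy $q_n=O(c_p^2)$ and $\delta_p=o(q_n)$.
\item[(A2)] For some positive constants $\epsilon_0,T_0,T_1$, we have $\log p=o(n^{1/5})$,
$n^{\epsilon_0}=o(p)$, and $\max_jE\exp(X_{1j}^2/t)\le T_1$ whenever $t>T_0^2$.
\item[(A3)] The quantities $\var(X_{1i}X_{1j})$ and $\sigma_{ii}$ are uniformly bounded.
\end{description}
In place of (A2) and (A3) we use a weaker condition.
\begin{description}
\item[(B)] $\log p\le n$, and $\max_jE\exp(X_{1j}^2/t)\le T$ for some constants $t>0$ and
$T\ge e$.
\end{description}
For large $n$, (A2) gives (B) with $t=2T_0^2$ and $T=\max(T_1,e)$.

\begin{theorem}\label{th:norm}
Assume (B). For each $d>0$ there is a constant $C=C(d,t,T)$ such that, with probability at
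least $1-4p^{-d}$,
\begin{equation}\label{event}
\max_{1\le i\le p}\big|\sqrt{\hat r_i}-\sqrt{r_i}\big|\le Ca_n .
\end{equation}
\end{theorem}

\begin{remark}
Theorems~1 and~2 of ZZZ are consequences of (\ref{event}), although we shall not need them.
The $r_i$ are bounded under (B), so (\ref{event}) gives
$\max_i|\hat r_i-r_i|=O(a_n)=o(q_n)$. Hence
$P(\max_i|\hat r_i-r_i|>C_0q_n)=O(p^{-d})$ for all $C_0,d>0$. Under (A1)--(A3) it also gives
$\max_{i\notin J}\hat r_i/\min_{i\in J}\hat r_i=O_p((\delta_p+a_n^2)/c_p)=o_p(1)$.
\end{remark}

\subsection{Consistency of the ridge ratio estimate}

Let $\hat r_{(1)}\ge\dots\ge\hat r_{(p)}$ be the ordered statistics and let $l_n>0$ be a
nonrandom ridge. The estimates of ZZZ are
$$R_i=\frac{\hat r_{(i+1)}+l_n}{\hat r_{(i)}+l_n},\qquad
\hat s=\arg\min_{1\le i<p}R_i,\qquad \hat J=\{i:\hat r_i\ge\hat r_{(\hat s)}\}.$$
Any rule may be used to break ties in the minimum.

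\begin{theorem}\label{th:main}
Assume (B) and (\ref{levels}). Put $h_n=l_n+\delta_p+a_n^2$ and suppose that
\begin{equation}\label{gap}
h_n^2=o(l_nc_p).
\end{equation}
Then for each $d>0$, $P(\hat s=s,\ \hat J=J)\ge1-4p^{-d}$ for all large $n$.
\end{theorem}

The main theorem of ZZZ is contained in the following special case.

\begin{corollary}\label{cor:zzz}
Assume (A1)--(A3), or only (A1), (B) and $q_n\to0$. If
\begin{equation}\label{range}
q_n^{3/2}=O(l_n)\quad\mbox{and}\quad l_n=o(q_n^{1/2}),
\end{equation}
then $P(\hat s=s)\to1$ and $P(\hat J=J)\to1$. In particular, this holds when
$l_n\asymp[(\log p)^5/n]^{\delta_1}$ with $1/4<\delta_1\le3/4$.
\end{corollary}

ZZZ take $1/4<\delta_1<1/2$. They write $l_n=O([(\log p)^5/n]^{\delta_1})$, but a lower bound
is intended as well, since their proof uses $q_n=o(l_n)$. Every such ridge satisfies
(\ref{range}). The next result, which is not used in the proof of consistency, shows that a
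lower bound is indispensable and that Corollary~\ref{cor:zzz} leaves out no valid ridge.

\begin{proposition}\label{prop:sharp}
Let $p$ grow as in (A2), and let $l_n>0$ violate (\ref{range}). Then there are Gaussian models
satisfying (A1)--(A3) for which $P(\hat s=s)$ and $P(\hat J=J)$ tend to $0$ along a
subsequence.
\end{proposition}

\section{Application to the sparse factor model}

We return to model~(\ref{model}). Write $\bB=(\blb_1,\dots,\blb_p)^\top$ and suppose that
$\blb_i=0$ for $i\notin J$.

\begin{theorem}\label{th:factor}
Let $L\ge1$ be a constant. Suppose that the entries of $\bB$ are at most $L$ in absolute
value, and that $E\exp(\xi^2/L^2)\le2$ for every coordinate $\xi$ of $\blf_1$ and of $\blu_1$.
Then $P(\hat J=J)\to1$ in each of the following cases.
\begin{itemize}
\item[(i)] Conditions (A1) and (\ref{range}) hold, and $\log p=o(n^{1/5})$.
\item[(ii)] For a constant $c_0>0$, $\min_{i\in J}\|\blb_i\|\ge c_0$ and
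$\lambda_{\min}(\bB^\top\bB)\ge c_0s$. Moreover $\|\bSigma_u\|=O(1)$, and the ridge
$l_n=1/p+(\log p)/n$ is $o(s/p)$.
\end{itemize}
\end{theorem}

The moment assumption says that the subgaussian norms are bounded, so case (i) is Theorem~4 of
ZZZ. Case (ii) shows the gain from Theorem~\ref{th:main}. For these loadings, (A1) requires the
proportion $s/p$ of pivotal variables to be at least of order $[(\log p)^5/n]^{1/4}$. When
$p\ge n$, it is in fact enough that $(\log p)/n=o(s/p)$.

\section{Relation to the existing proof}

\subsection{A brief review}

The argument of ZZZ starts from their Theorem~1, a uniform bound of order $q_n$ for
$\hat r_i-r_i$. This is a concentration theorem for polynomials of degree four in the data. It
is proved in a separate supplement under (A2) and (A3), and its constant involves $\epsilon_0$
and the $\psi_1$ norms of the products $X_{ki}X_{kj}$. Their appendix then divides $J$ into
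blocks on which $r_i$ is constant, shows that the corresponding sample blocks together recover
$J$, and takes limits of bounds for $R_i$ in three ranges of $i$. This description is based on
the arXiv text; we have not seen the supplement or the full text of the journal version. We
know of no proof by other authors.

\subsection{A comparison between the two proofs}

No concentration theorem for polynomials of degree four is needed here. Since
$\sqrt{\hat r_i}$ is a norm, the only random quantities to be bounded are averages of i.i.d.\
variables. Condition (A3) and the lower bound $n^{\epsilon_0}=o(p)$ play no part. The blocks
are also unnecessary, because the order of the statistics within each of the two intervals is
irrelevant. All the rate requirements reduce to the single condition (\ref{gap}).

One could shorten the original argument by quoting the known bound
$\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|=O_p(a_n)$; see Bickel and Levina (2008) and
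Ravikumar et al.\ (2011). That would only move the probabilistic work into a reference, so we
prove the bound in full. The method, an exponential moment at a point of order $a_n$, is that
of Cai, Liu and Luo (2011, Section~7), and we claim no novelty for it. We apply it to uncentred
products after adjoining a constant coordinate. One calculation then handles the means and the
second moments together, with no truncation, Orlicz norms or Bernstein inequality. The idea
that the ridge ratio is smallest at the boundary of $J$ belongs to ZZZ, following Xia, Xu and
Zhu (2015).

The square root is also the reason why the shorter proof gives more. Outside $J$, the additive
bound of ZZZ yields $\hat r_i=O_p(\delta_p+q_n)$, whereas (\ref{event}) yields
$\hat r_i=O_p(\delta_p+a_n^2)$.

\section{Appendix}

The first three proofs make up the whole proof of the main theorem of ZZZ.

\medskip
\noindent{\it Proof of Theorem~\ref{th:norm}.}\quad
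By rescaling the data we may take $t=1$. Adjoin the coordinate $X_{k0}=1$, which obeys the
moment bound in (B) because $T\ge e$. For $0\le i,j\le p$ let $m_{ij}=EX_{1i}X_{1j}$ and
$\hat m_{ij}=n^{-1}\sum_kX_{ki}X_{kj}$.

Let $Z=\pm X_{1i}X_{1j}$. Since $|Z|\le(X_{1i}^2+X_{1j}^2)/2$, convexity gives
$Ee^{|Z|}\le T$, and in particular $|m_{ij}|\le T$. Since $a_n\le1$, the exponential series
gives
$$Ee^{a_nZ}\le1+a_nEZ+a_n^2Ee^{|Z|}\le\exp(a_nEZ+Ta_n^2).$$
Put $A=T+d+2$. By independence and Markov's inequality applied to
$\exp\{\pm na_n(\hat m_{ij}-m_{ij})\}$,
$$P\big(\pm(\hat m_{ij}-m_{ij})>Aa_n\big)\le\exp\{(T-A)na_n^2\}=p^{-d-2}.$$
There are $2(p+1)^2\le4p^2$ such events, so with probability at least $1-4p^{-d}$ none of them
occurs. As $\hat\sigma_{ij}=\hat m_{ij}-\hat m_{i0}\hat m_{j0}$ and
$\sigma_{ij}=m_{ij}-m_{i0}m_{j0}$, we then have $|\hat\sigma_{ij}-\sigma_{ij}|\le Ca_n$ for all
$i,j$, with $C=A+2TA+A^2$. The triangle inequality in $R^p$ now gives, for every $i$,
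$$\big|\sqrt{\hat r_i}-\sqrt{r_i}\big|
\le\Big\{\frac1p\sum_{j=1}^p(\hat\sigma_{ij}-\sigma_{ij})^2\Big\}^{1/2}\le Ca_n .
\qquad\blacksquare$$

\medskip
\noindent{\it Proof of Theorem~\ref{th:main}.}\quad
We work on the event (\ref{event}); all bounds below are nonrandom. Since $l_n\le h_n$,
condition (\ref{gap}) implies $h_n=o(c_p)$. For $i\in J$, both $a_n^2$ and $l_n$ are therefore
$o(r_i)$, and so $(\hat r_i+l_n)/r_i\to1$ uniformly on $J$. For $i\notin J$ we have
$0\le\hat r_i\le2r_i+2C^2a_n^2$. Hence there is a constant $C_1$ such that, for large $n$,
$$\hat r_i+l_n\in[\,l_n,\ C_1h_n\,]\quad(i\notin J),\qquad
\hat r_i+l_n\in[\,c_p/(2\kappa),\ 2\kappa c_p\,]\quad(i\in J).$$
The first interval is eventually strictly below the second, so
$J=\{i:\hat r_i\ge\hat r_{(s)}\}$. The ratio $R_s$ compares a point of the first interval with
a point of the second. Every other $R_i$ compares two points of the same interval. Thus
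$$R_s\le\frac{2\kappa C_1h_n}{c_p}
<\min\Big\{\frac{l_n}{C_1h_n},\ \frac1{4\kappa^2}\Big\}\le\min_{i\ne s}R_i ,$$
where the middle inequality holds for large $n$ by (\ref{gap}) and $h_n=o(c_p)$. It follows
that $\hat s=s$ and $\hat J=J$. $\blacksquare$

\medskip
\noindent{\it Proof of Corollary~\ref{cor:zzz}.}\quad
Condition (A2) gives (B) and $q_n\to0$. Since $a_n^2\le q_n^2$, (A1) gives
$\delta_p+a_n^2=o(q_n)$ and $q_n^{1/2}=O(c_p)$. By (\ref{range}), $l_n=o(c_p)$ and
$q_n^2=O(l_nc_p)$. Hence $h_n^2\le2l_n^2+o(q_n^2)=o(l_nc_p)$, and Theorem~\ref{th:main}
applies. For the last assertion, note that $[(\log p)^5/n]^{\delta_1}=q_n^{2\delta_1}$.
$\blacksquare$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:sharp}.}\quad
Put $c=c_p=q_n^{1/2}$. For a number $x\in[0,c/4]$ chosen below, let
$(\rho_1,\dots,\rho_p)=(c,\dots,c,x,0)$, whose average $\bar\rho$ is at least $c/3$. Let
$X_{ki}=v_if_k$, where the $f_k$ are i.i.d.\ $N(0,1)$ and $v_i^2=\rho_i/\sqrt{\bar\rho}$. As
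$v_i^2\le\sqrt{3c}$ is bounded, (A2) and (A3) hold. We have $r_i=\rho_i$ and
$\hat r_i=W\rho_i$, where $W$ is the square of the sample variance of the $f_k$. We work on
the event $1/2<W<2$, whose probability tends to one.

If $x>0$, the only ratios below $1$ are
$$R_{p-2}=\frac{Wx+l_n}{Wc+l_n},\qquad R_{p-1}=\frac{l_n}{Wx+l_n},$$
and $R_{p-2}-R_{p-1}$ has the sign of $D=Wx^2-l_n(c-2x)$. Since (\ref{range}) fails, one of
the following cases occurs along a subsequence.

Suppose that $l_n=o(q_n^{3/2})$. Take $x=2\sqrt{l_nc}=o(q_n)$, which is eventually at most
$c/4$. Then (A1) holds with $J=\{1,\dots,p-2\}$ and $\delta_p=x$. But
$D\ge(4W-1)l_nc>0$, so $\hat s=|\hat J|=p-1$.

Suppose that $l_n\ge\epsilon c$ for a constant $\epsilon\in(0,1]$. Take $x=\epsilon c/4$. Then
(A1) holds with $J=\{1,\dots,p-1\}$, $\kappa=4/\epsilon$ and $\delta_p=q_n^2$. But
$D\le\epsilon^2c^2/8-\epsilon c^2/2<0$, so $\hat s=|\hat J|=p-2$.

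For the remaining values of $n$, take $x=0$, $J=\{1,\dots,p-2\}$ and $\delta_p=q_n^2$.
$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{th:factor}.}\quad
The quantity $|X_{1j}|/\{(K+1)L^2\}$ is at most the average of the $K+1$ numbers
$|f_{11}|/L,\dots,|f_{1K}|/L,|u_{1j}|/L$. By convexity of $z\mapsto e^{z^2}$, the moment bound
in (B) holds with $t=(K+1)^2L^4$ and $T=e$. Case (i) now follows from
Corollary~\ref{cor:zzz}.

In case (ii), $l_n=o(s/p)$ implies $s\to\infty$ and $\log p=o(n)$. The $i$th column of
$\bSigma$ differs from $\bB\blb_i$ by a vector of norm at most $\|\bSigma_u\|=O(1)$. For
$i\notin J$ we have $\bB\blb_i=0$, and for $i\in J$ we have
$c_0^3s\le\|\bB\blb_i\|^2\le K^2L^4s$. Thus (\ref{levels}) holds for large $n$ with $c_p=s/p$
and $\delta_p=1/p$. Since $h_n=2l_n=o(c_p)$, condition (\ref{gap}) holds and
Theorem~\ref{th:main} applies. $\blacksquare$

\section*{References}
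\begin{description}
\item Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of
factors. {\it Econometrica}, {\bf 81}, 1203--1227.

\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding.
{\it The Annals of Statistics}, {\bf 36}, 2577--2604.

\item Brownlees, C. and Mesters, G. (2021). Detecting granular time series in large panels.
{\it Journal of Econometrics}, {\bf 220}, 544--561.

\item Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to
sparse precision matrix estimation. {\it Journal of the American Statistical Association},
{\bf 106}, 594--607. arXiv:1102.2233.

\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding
principal orthogonal complements. {\it Journal of the Royal Statistical Society, Series B},
{\bf 75}, 603--680.

\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference
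for the number of factors. {\it The Annals of Statistics}, {\bf 40}, 694--726.

\item Luo, X. (2011). High dimensional low rank and sparse covariance matrix estimation via
convex minimization. arXiv:1111.1133.

\item Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional
covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
{\it Electronic Journal of Statistics}, {\bf 5}, 935--980.

\item Xia, Q., Xu, W. and Zhu, L. (2015). Consistently determining the number of factors in
multivariate volatility modelling. {\it Statistica Sinica}, {\bf 25}, 1025--1044.

\item Zhao, J., Zhao, H. and Zhu, L. (2014). Estimation for ultra-high dimensional factor
model: a pivotal variable detection-based approach. arXiv:1409.5732.

\item Zhao, J., Zhao, H. and Zhu, L. (2018). Pivotal variable detection of the covariance
matrix and its application to high-dimensional factor models.
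{\it Statistics and Computing}, {\bf 28}, 775--793.
\end{description}

\end{document}
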